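\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Hessian Riemannian Flow With Strictly Monotone Costs:
A Short Analysis by Time Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bakaryan, Aoun, de Lima Ribeiro, Hovakimyan, and Gomes on the Hessian Riemannian flow for multi-population traffic networks. For locally Lipschitz, jointly strictly monotone costs, the flow started from positive admissible currents stays admissible and converges to the unique Wardrop equilibrium. This holds if the admissible set is bounded, as those authors take it to be, and also whenever an equilibrium exists. The proof compares the trajectory with its own time average. A single identity then gives convergence, and the equilibrium is obtained as the limit. No existence theorem for variational inequalities, convex duality, or Lyapunov stability theorem is needed. For unbounded admissible sets, the same identity gives a necessary and sufficient condition for convergence, which nonnegative costs satisfy. Two examples show the role of the hypotheses.
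\end{abstract}

\section{Introduction}

Cars and trucks share the same roads, but they neither cause nor experience congestion in the same way. Their traffic is in Wardrop equilibrium \cite{Wardrop} when every vehicle uses a route that is cheapest for its own class. Since the costs of different classes rarely come from a common potential, the equilibrium is described by a variational inequality.

In \cite{Source}, the authors compute this equilibrium by the Hessian Riemannian flow (HRF) of the entropy. Their main theorem concerns locally Lipschitz, strictly monotone costs on an admissible set that they take to be compact. It states that the flow from a positive admissible point remains admissible and tends to the equilibrium. Their proof first obtains the equilibrium from the existence theorem for variational inequalities, which rests on Brouwer's theorem. It then passes to a population-wise problem and applies a global Lyapunov theorem to the Bregman divergence from the equilibrium.

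Related convergence proofs also start from a solution known in advance. The flow was introduced for minimization in \cite{ABB}, where two lemmas on normal cones keep it away from the boundary. It was adapted to monotone operators in \cite{GY} and to population games in \cite{MSand}. The shortest earlier route to the theorem that we know is through \cite[Props.~3.1 and~3.5]{MS}, on mirror descent in a compact convex set. That route uses the existence of a solution, Minty's form of the inequality, the conjugate of the entropy and its Lipschitz gradient, and the Fenchel coupling. One must also identify the dual dynamics with the HRF. For monotone costs, Brouwer's theorem can be replaced by the minimax theorem, or by the convergence of time averages together with Minty's lemma (see \cite{HLMS} and \cite[Prop.~3.3]{MS}). Existence is then still a separate argument that precedes the proof of convergence.

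Here, we remove that separate argument. The usual entropy identity holds for every admissible comparison point, and we choose the mean of the trajectory over $[0,T]$. The term that is normally controlled by the equilibrium condition then integrates to zero. What remains forces the trajectory to converge, and its limit is immediately an equilibrium. Beyond calculus and compactness in $\Rr^N$, we use only the Picard--Lindel\"of theorem and its continuation criterion.

Several ingredients are known. Identities \eqref{eq:weak} and \eqref{eq:entropy} below, and their use to bound the trajectory when a solution exists, come from \cite{ABB}. Passing from a finite integral to convergence by a speed bound is Barb\u{a}lat's argument, also used in \cite{MS}. That limits of interior orbits are equilibria is classical for replicator dynamics \cite{HS}. Using a Ces\`aro mean as a test point is a device from nonlinear ergodic theory (cf.\ \cite{BB}). We have not seen it used to prove convergence of the HRF trajectory itself.

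For locally Lipschitz, jointly strictly monotone costs and positive initial currents, we contribute:
\begin{itemize}
\item A short proof of the main theorem of \cite{Source}, valid whenever the admissible set is bounded or an equilibrium exists. In the bounded case, it also proves that the equilibrium exists.
\item An exact condition for convergence on networks with directed cycles, whose admissible sets are unbounded.
\end{itemize}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:solver} introduces the flow and proves both results. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} is a brief summary.

\section{Multi-Population Wardrop Model}\label{sec:model}

The model of \cite{Source} has the following data.
\begin{itemize}
\item There are $P$ populations on a finite directed graph with entrance and exit vertices. Population $r$ uses the subgraph left after deleting the edges on which its current is always zero. Its currents on this subgraph form a vector $\vartheta^r\geq0$.
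\item Kirchhoff's law reads $K_r\vartheta^r=B_r$. Here, $K_r$ is the incidence matrix of the subgraph without the rows of the exits, and $B_r$ lists the inflows. We take $K_r$ to have full row rank, as the definition of the flow in \cite{Source} requires. Dropping redundant equations achieves this.
\item We stack the currents as $x=(\vartheta^1,\dots,\vartheta^P)\in\Rr^N$. With $K=\diag(K_1,\dots,K_P)$ and $B=(B_1,\dots,B_P)$, the admissible set is
\[
\Aa=\{x\in\Rr^N: x\geq0,\ Kx=B\}.
\]
We write $\Aa_+$ for the set of points of $\Aa$ whose coordinates are all positive.
\item The edge costs $c^r(x)$ of population $r$ may depend on all currents. They form a map $c=(c^1,\dots,c^P):\Aa\to\Rr^N$.
\end{itemize}

\begin{definition}\label{def:eq}
A point $\bar x\in\Aa$ is a Wardrop equilibrium if
\begin{equation}\label{eq:VI}
\ip{c(\bar x)}{y-\bar x}\geq0\quad\text{for all }y\in\Aa.
\end{equation}
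\end{definition}

\begin{definition}\label{def:mono}
The cost $c$ is (jointly) strictly monotone if
\[
g(x,y):=\ip{c(x)-c(y)}{x-y}>0
\]
for all distinct $x,y\in\Aa$.
\end{definition}

Restoring the deleted edges with zero currents changes none of these inner products. Hence, these are the notions of equilibrium and strict monotonicity in \cite[Sec.~III]{Source}, and a solution of \eqref{eq:VI}, padded with zeros, is an equilibrium of the full network.

\section{Multi-Population Wardrop Solver}\label{sec:solver}

We first write the flow as one equation and derive the entropy identity. Then, we prove the main theorem. Finally, we consider networks with cycles.

\subsection{Problem Reformulation}

The Hessian of $\sum_k x_k\log x_k$ is $X^{-1}$, where $X=\diag(x)$. The HRF is
\begin{equation}\label{eq:flow}
\dot x=-X\big[I-K^T(KXK^T)^{-1}KX\big]c(x),
\end{equation}
with $x(0)=x^0\in\Aa_+$. All matrices in \eqref{eq:flow} are block diagonal, and its $P$ blocks are the $P$ coupled equations of \cite{Source}.

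Multiplying \eqref{eq:flow} by $K$ gives $K\dot x=0$. Thus, the vector field is tangent to the affine space $\{Kx=B\}$, in which $\Aa_+$ is open. For locally Lipschitz $c$, the Picard--Lindel\"of theorem gives a unique maximal solution $x:[0,\tau)\to\Aa_+$. If $\tau<\infty$, this solution leaves every compact subset of $\Aa_+$.

By \eqref{eq:flow}, the vector $X^{-1}\dot x+c(x)$ lies in the range of $K^T$. Therefore,
\begin{equation}\label{eq:weak}
\ip{X^{-1}\dot x}{v}=-\ip{c(x)}{v}\quad\text{whenever }Kv=0.
\end{equation}
For $y\in\Aa$ and $x\in\Aa_+$, set
\[
E(y,x)=\sum_{k=1}^N\,(x_k-y_k\log x_k).
\]
For fixed $y$, the $k$th summand is bounded below and tends to $+\infty$ as $x_k\to\infty$. If $y_k>0$, it also tends to $+\infty$ as $x_k\to0$. Taking $v=x-y$ in \eqref{eq:weak}, we obtain
\begin{equation}\label{eq:entropy}
\begin{split}
\frac{d}{dt}E(y,x)&=\ip{c(x)}{y-x}\\
&=-g(x,y)+\ip{c(y)}{y-x}.
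\end{split}
\end{equation}

\subsection{Approach}

The last term of \eqref{eq:entropy} is affine in $x$. Fix $0<T<\tau$ and choose for $y$ the mean
\[
m_T=\frac1T\int_0^Tx(t)\,dt\in\Aa .
\]
That term then has integral zero over $[0,T]$, so
\begin{equation}\label{eq:key}
\int_0^T\! g(x(t),m_T)\,dt=E(m_T,x^0)-E(m_T,x(T)).
\end{equation}
This identity makes no reference to an equilibrium, and its integrand is nonnegative for monotone costs.

\begin{theorem}\label{thm:main}
Let $c$ be locally Lipschitz and strictly monotone on $\Aa$, and let $x^0\in\Aa_+$. Suppose that $\Aa$ is bounded or that a Wardrop equilibrium exists. Then, the solution of \eqref{eq:flow} exists and lies in $\Aa_+$ for all $t\geq0$. It converges as $t\to\infty$, and its limit is the unique Wardrop equilibrium.
\end{theorem}

\begin{proof}
\emph{Step 1: The solution is bounded and global.}
Boundedness is clear if $\Aa$ is bounded. If $z$ is an equilibrium, then $E(z,x(t))$ is nonincreasing by \eqref{eq:VI} and \eqref{eq:entropy}, so $x$ is again bounded. Thus, for some $M\geq1$, the solution stays in the compact convex set $Q=\Aa\cap[0,M]^N$.

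By \eqref{eq:entropy}, $E(x^0,x(t))$ has a bounded derivative. If $\tau$ were finite, this function would be bounded above. Since $x^0>0$, every $x_k(t)$ would then be bounded away from zero, and $x$ would stay in a compact subset of $\Aa_+$. Hence, $\tau=\infty$.

\emph{Step 2: The solution converges.}
Since $m_T\in Q$, the right-hand side of \eqref{eq:key} is at most
\[
L=\max_{y\in Q}E(y,x^0)+NM\log M .
\]
Choose $T_j\to\infty$ such that $m_{T_j}$ converges to some $\bar x\in Q$. Because $g\geq0$, we have $\int_0^S g(x(t),m_{T_j})\,dt\leq L$ whenever $S\leq T_j$. The function $g$ is uniformly continuous on $Q\times Q$. Letting $j\to\infty$ and then $S\to\infty$, we get
\begin{equation}\label{eq:finite}
\int_0^\infty g(x(t),\bar x)\,dt\leq L .
\end{equation}
Taking $v=\dot x$ in \eqref{eq:weak} gives $|\dot x|^2/M\leq|c(x)|\,|\dot x|$, so $\dot x$ is bounded. The integrand in \eqref{eq:finite} is therefore uniformly continuous in $t$. It must tend to zero, since otherwise it would exceed a positive constant on infinitely many disjoint intervals of equal length. Thus, every cluster point $w$ of $x(t)$ as $t\to\infty$ satisfies $g(w,\bar x)=0$, that is, $w=\bar x$. As $Q$ is compact, $x(t)\to\bar x$.

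\emph{Step 3: The limit is the equilibrium.}
Let $y\in\Aa$. The function $E(y,x(t))$ is bounded below, and by \eqref{eq:entropy} its derivative tends to $\ip{c(\bar x)}{y-\bar x}$. This limit cannot be negative, which proves \eqref{eq:VI}. If $z$ is also an equilibrium, adding the inequalities for $\bar x$ and $z$ gives $g(z,\bar x)\leq0$. Hence, $z=\bar x$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is the main theorem of \cite[Sec.~IV-B]{Source}. The alternative ``$\Aa$ is bounded or an equilibrium exists'' is not written in that statement, because \cite{Source} treats the admissible set as compact from the outset. The alternative costs no generality, since the conclusion itself asserts that an equilibrium exists. It cannot be omitted, as Scenario~1 shows. Equilibria on the boundary of $\Aa$ need no separate treatment in the proof.
\end{remark}

\subsection{Networks With Cycles}

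This subsection goes beyond \cite{Source} and is not needed for Theorem~\ref{thm:main}. If the subgraph of a population contains a directed cycle, any amount of current can be added along it, so $\Aa$ is unbounded. Identity \eqref{eq:key} still decides convergence without prior knowledge of an equilibrium. The criterion is analogous to the feasibility condition for strictly monotone complementarity problems \cite{More}.

\begin{theorem}\label{thm:cycles}
Let $c$ be locally Lipschitz and strictly monotone on $\Aa$, and let $x^0\in\Aa_+$. The conclusion of Theorem~\ref{thm:main} holds if and only if some $z\in\Aa$ satisfies
\begin{equation}\label{eq:cycle}
\ip{c(z)}{d}\geq0\quad\text{for all }d\geq0\text{ with }Kd=0.
\end{equation}
In particular, it holds if the costs are nonnegative.
\end{theorem}

\begin{proof}
An equilibrium $z$ satisfies \eqref{eq:cycle}, as we see by taking $y=z+d$ in \eqref{eq:VI}.

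Conversely, assume \eqref{eq:cycle}. It suffices to bound $x$ on $[0,\tau)$, since the alternative in Theorem~\ref{thm:main} was used only for that purpose. We first bound the means. For fixed $y\in\Aa$, integrating \eqref{eq:entropy} and using $g\geq0$ gives
\begin{equation}\label{eq:mean}
T\ip{c(y)}{m_T-y}\leq E(y,x^0)-\inf_{\Aa_+}E(y,\cdot)<\infty .
\end{equation}
Suppose that $|m_{T_j}|\to\infty$. Then, $T_j\to\tau>0$. Along a subsequence, $m_{T_j}/|m_{T_j}|$ tends to a unit vector $d\geq0$ with $Kd=0$. Dividing \eqref{eq:mean} by $T_j|m_{T_j}|$ and passing to the limit, we find $\ip{c(y)}{d}\leq0$ for every $y\in\Aa$. With $y=z+d$, this yields
\[
g(z+d,z)=\ip{c(z+d)}{d}-\ip{c(z)}{d}\leq0,
\]
contrary to strict monotonicity. Hence, all the means lie in a cube $[0,R]^N$. By \eqref{eq:key},
\[
\begin{split}
\sum_k\big[x_k(T)-R\log(1+x_k(T))\big]&\leq E(m_T,x(T))\\
&\leq E(m_T,x^0).
\end{split}
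\]
The last term is bounded independently of $T$, and therefore so is $x(T)$.
\end{proof}

\section{Examples}\label{sec:examples}

The first scenario shows that Theorem~\ref{thm:main} fails without its alternative. The second shows that strict monotonicity must be understood jointly, as in Definition~\ref{def:mono}.

\subsection{Scenario 1}

Consider one population on the edges $(1,2)$, $(2,3)$, $(3,2)$, $(2,4)$, with unit inflow at vertex $1$ and an exit at vertex $4$. Then, $\Aa=\{(1,s,s,1):s\geq0\}$. The cost $c_k(x)=-e^{-x_k}$ is smooth and strictly monotone. For $d=(0,1,1,0)$, we have $\ip{c(x)}{d}<0$ throughout $\Aa$, so there is no equilibrium. Taking $v=d$ in \eqref{eq:weak} gives $\dot s=se^{-s}$. Hence, $s(t)\to\infty$ for every positive initial value.

\subsection{Scenario 2}

Let three populations, each with unit inflow, share two disjoint two-edge routes from an entrance to an exit. Let $\phi$ be a strictly increasing Lipschitz function on $[0,1]$ that equals $\log$ on $[1/4,1]$. With population indices taken modulo $3$, set
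\[
c^r_k(x)=\phi(\vartheta^r_k)+2\phi(\vartheta^{r+1}_k).
\]
The set $\Aa$ is compact, and each $c^r$ is strictly monotone in $\vartheta^r$ when the other populations are held fixed.

Let $u_r$ be the current of population $r$ on the first route, and put $w_r=\log(u_r/(1-u_r))$. While $|w_r|\leq1$ for all $r$, every current is at least $1/(1+e)>1/4$. In this region, \eqref{eq:weak} shows that the flow is
\[
\dot w_r=-w_r-2w_{r+1}.
\]
It has the periodic solution $w_r(t)=\cos(\sqrt3\,t-2\pi r/3)$. Thus, monotonicity of each cost in its own population's currents alone does not imply convergence.

\section{Conclusion}\label{sec:conclusion}

We have reproved the convergence of the HRF from positive currents for locally Lipschitz, jointly strictly monotone costs, when the admissible set is bounded or an equilibrium exists. The simplification comes from \eqref{eq:key}, in which the mean of the trajectory takes the place of the equilibrium. Existence of the equilibrium then follows from convergence. On unbounded admissible sets, the same identity shows that the flow converges to an equilibrium exactly when \eqref{eq:cycle} holds at some admissible point.

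\end{document}
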